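# OPTIMAL ACCURACY OF REGULARIZATION FOR SMOOTH CONVEX PROGRAMS WITH INEXACT DATA UNDER A GROWTH CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to constant factors, the worst-case accuracy with which the normal solution of a convex program can be recovered from data with error $\delta$. The problems have dimension $n\ge3$ and Lipschitz gradients, and they satisfy Slater's condition, known a priori bounds and a growth condition. For growth of order $p\ge2$ and inexact constraints, the best accuracy is $\delta^{1/(2p)}$. For an exactly known feasible set and $n=\infty$ it is $\delta^{1/(2p-2)}$, but methods with finitely many evaluations, and continuous projection-gradient methods of any order, cannot improve on $\delta^{1/(2p-1)}$. For finite $n$ we find the transition between the last two orders for randomized methods with at least $(n/\delta)^{12}$ evaluations. An accelerated linearization method attains the orders $\delta^{1/(2p)}$ and $\delta^{1/(2p-1)}$.

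**Keywords:** Regularization, normal solution, linearization method, inexact data, lower bounds.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space of dimension $n\le\infty$. We study the problem

$$J(u)\to\inf,\qquad u\in U=\{u\in U_0:\ g_i(u)\le0,\ i=1,\dots,m\},\tag{1}$$

where $U_0$ is a known closed convex set and $J,g_i$ are convex and differentiable on $H$. Let $J_*$ be the optimal value, $U_*$ the solution set, $u_*$ the normal (minimal norm) solution, and $d(u)=\operatorname{dist}(u,U_*)$. The available data are approximations such that, for all $u$ and $i$,

$$\begin{aligned}|g_{i\delta}(u)-g_i(u)|&\le\delta(1+\|u\|^2),\\ \max\{\|J'_\delta(u)-J'(u)\|,\ \|g'_{i\delta}(u)-g_i'(u)\|\}&\le\delta(1+\|u\|).\end{aligned}\tag{2}$$

For this model Vasiljev, Nedić and Jaćimović [13] obtained a regularizing operator by stopping a continuous linearization method of the fourth order. They motivate the high order by faster convergence, but their theorems contain no rate. We ask how accurate a regularizing operator can be, and whether a continuous or iterative method can reach that accuracy.

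Fix $L\ge1$ and assume that

$$J',\ g_i'\ \text{are $L$-Lipschitz on }H,\qquad \|J'(0)\|\le L,\quad \|g_i'(0)\|\le L,\tag{3}$$

$$U_*\ne\emptyset,\quad\|u_*\|\le1,\qquad \exists\,u_c\in U_0:\ \|u_c\|\le1,\ \ g_i(u_c)\le-1/L\ \ \text{for all } i.\tag{4}$$

After a scaling of $u$, every problem treated in [13] satisfies (3), (4) for some $L$. To obtain rates we add the growth condition

$$J(u)-J_*\ge d(u)\,\varphi(d(u)),\qquad u\in U,\ \|u\|\le1.\tag{5}$$

Throughout, $\varphi$ is continuous on $[0,2]$ and

$$\varphi(t)/t\ \text{ is nondecreasing on }(0,2],\qquad 0<\varphi(t)/t\le1.\tag{6}$$

Growth of order $p\ge2$ means $\varphi(t)=\min\{t^{p-1},t\}$.

We compare three kinds of procedures, all of which may use $U_0,L,\varphi,\delta$.

- An *operator* is any map from the data to $H$.
- A *method with $N$ evaluations* reads the data at no more than $N$ points, chosen adaptively and possibly at random. Other computations are not counted.
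- An operator for $m=0$ is *local* if for every Lipschitz datum $J'_\delta$ there is a compact set $K$ such that all Lipschitz data equal to $J'_\delta$ on $K$ give the same output.

For $m=0$ the operator of [13] is local. Indeed, for Lipschitz data its trajectory is unique, and $K$ can be the arc traversed before the stopping time. The same argument applies to continuous projection-gradient methods of every order and to every deterministic algorithm that terminates.

The *error* of a procedure is the supremum, over all problems (3)-(5) and all data (2), of the expected distance from its output to $u_*$. Theorem 5 determines the least error for every $\varphi$ satisfying (6), when $n\ge3$ and $L\ge240$. For growth of order $p$ and $0<\delta\le1$, the orders are as follows.

| Setting | Procedures | Least error |
|---|---|---|
| $m\ge1$ | operators, or methods with enough evaluations | $\delta^{1/(2p)}$ |
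| $m=0$ | operators | $\delta^{1/(2p-2)}$ |
| $m=0,\ n=\infty$ | local operators, or methods with enough evaluations | $\delta^{1/(2p-1)}$ |
| $m=0,\ n<\infty$ | methods with $N\ge(n/\delta)^{12}$ evaluations | $\min\{\delta^{1/(2p-1)},\ (\delta\max\{1,n/\ln N\})^{1/(2p-2)}\}$ |

For example, with $m=0$ and quadratic growth the data determine $u_*$ to order $\delta^{1/2}$. In infinite dimension, local operators cannot improve on $\delta^{1/3}$. In $\mathbb R^n$, for small $\delta$, the order $\delta^{1/2}$ with a constant independent of $n$ requires exponentially many evaluations.

Upper estimates for the Tikhonov method under growth conditions are a known subject, see [12] and, for exact data, [4]. Fast regularized dynamics also continue to be studied [8]. The closest results to our last row concern minimization from inexact function values: the annealing method of [3] and the lower bounds of [9], [10]. Those papers estimate the value of the objective. Here the error is in the gradient, and the target is one particular minimizer. To our knowledge, the optimality statements in the table, the gap between its second and third rows, and the transition in its last row are new.

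Below, $C,c,C_1,C_2,\dots$ denote positive constants depending only on $L$.

## 2. THE LINEARIZATION METHOD AND ITS CONVERGENCE

Put $X=\{u\in U_0:\|u\|\le1\}$, $\Lambda=6L^2$, $M=(1+\Lambda)L$ and, for $0<\alpha\le1$,

$$F(u)=J(u)+\Lambda\max\{0,g_1(u),\dots,g_m(u)\},$$

$$\Gamma_\alpha(u)=\frac{F(u)-J_*}{\alpha}+\frac{\|u\|^2-\|u_*\|^2}{2},\qquad b(\alpha)=-\inf_X\Gamma_\alpha .$$

Let $v_\alpha$ minimize $J(u)+\frac\alpha2\|u\|^2$ on $U$. It is classical [11] that $\|v_\alpha\|\le\|u_*\|$ and $v_\alpha\to u_*$ as $\alpha\to0$.

**Lemma 1.** Under (3), (4), we have $F\ge J_*$ on $X$, and $v_\alpha$ minimizes $\Gamma_\alpha$ on $X$. The function $b$ is nondecreasing, $0\le b\le\frac12$, and $b(\alpha)\to0$ as $\alpha\to0$. If (5) also holds, then for $u\in U\cap X$ and $0<\varepsilon\le1$,

$$\Gamma_\alpha(u)\ge d(u)\Big[\frac{\varphi(d(u))}{\alpha}-1\Big],\qquad b(\alpha)\le\varepsilon^2\max\Big\{1,\frac{\alpha}{\varphi(\varepsilon^2)}\Big\}.\tag{7}$$

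**Proof.** Let $u\in X$ and $g=\max_ig_i(u)>0$. The point $w=(u+Lg\,u_c)/(1+Lg)$ belongs to $U\cap X$, and $\|w-u\|\le2Lg$. For $0\le\alpha\le1$ the function $J+\frac\alpha2\|\cdot\|^2$ is $3L$-Lipschitz on $X$. Hence

$$F(w)+\tfrac\alpha2\|w\|^2\le F(u)+\tfrac\alpha2\|u\|^2 .$$

This proves the first two assertions. They imply that $b$ is nondecreasing and that $0\le b(\alpha)\le\frac12(\|u_*\|^2-\|v_\alpha\|^2)$.

From $\|u_*\|\le\|u\|+d(u)$ we get $\|u_*\|^2-\|u\|^2\le2d(u)$ on $X$, which gives the first inequality in (7). At $u=v_\alpha$ it yields $b(\alpha)\le d(v_\alpha)$ and $\varphi(d(v_\alpha))\le\alpha$. The second inequality now follows from (6). ∎

Set $t_k=k+27\sqrt{2M}$, $\tau_k=27/t_k$ and $\alpha_k=M\tau_k^2\le\frac12$. Starting from $x_0=z_0\in X$, define

$$\begin{aligned}y_k&=(1-\tau_k)x_k+\tau_kz_k,\\ z_{k+1}&=\arg\min_{z\in X}\Big\{\ell_k(z)+\frac{\alpha_k}2\|z\|^2+\frac{M\tau_k}2\|z-z_k\|^2\Big\},\\ x_{k+1}&=(1-\tau_k)x_k+\tau_kz_{k+1},\end{aligned}\tag{8}$$

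where

$$\ell_k(z)=\langle J'_\delta(y_k),z-y_k\rangle+\Lambda\max\Big\{0,\ \max_i\,[g_{i\delta}(y_k)+\langle g'_{i\delta}(y_k),z-y_k\rangle]\Big\}.$$

Each step uses one evaluation. As in [13], $z_{k+1}$ is the projection of a gradient step onto a relaxed linearized set. The relaxation is now chosen automatically: it equals the value of the above maximum at $z_{k+1}$. Write

$$\Delta_N=\delta N^2\ \ \text{if } m=0,\qquad \Delta_N=\sqrt\delta\,N\ \ \text{if } m\ge1.\tag{9}$$

**Theorem 1.** Suppose that (2)-(4) hold. Then

$$\|z_N-u_*\|\le\omega_N+C_1\Delta_N,\qquad N\ge1,\tag{10}$$

where $\omega_N\to0$ and $\omega_N$ does not depend on $\delta$ or on the approximations. If (5) also holds, then $\omega_N\le C_1\varepsilon$ whenever $0<\varepsilon\le1$ and $N^2\varphi(\varepsilon^2)\ge1$.

The averaging in (8) is that of Auslander and Teboulle [1]. The tolerance of such schemes to gradient errors on bounded sets was shown by d'Aspremont [5]. Acceleration with linearized constraints and exact data appears in Zhang and Lan [15].

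**Proof.** Fix $k<N$ and omit the index of $t,\tau,\alpha$. Let $\ell$ be the function $\ell_k$ formed from exact data, plus the constant $J(y_k)$. It is convex, and $\ell\le F\le\ell+\frac M2\|\cdot-y_k\|^2$. Since $x_{k+1}-y_k=\tau(z_{k+1}-z_k)$,

$$F(x_{k+1})\le(1-\tau)F(x_k)+\tau\Big[\ell(z_{k+1})+\frac{M\tau}2\|z_{k+1}-z_k\|^2\Big].$$

The function minimized in (8) is $(M\tau+\alpha)$-strongly convex. We compare its values at $z_{k+1}$ and $u_*$, and use $\ell(u_*)\le J_*$ and the convexity of $\|\cdot\|^2$. After division by $\alpha=M\tau^2$ we obtain

$$\Gamma_\alpha(x_{k+1})+\frac{1+\tau}2\|z_{k+1}-u_*\|^2\le(1-\tau)\Gamma_\alpha(x_k)+\frac12\|z_k-u_*\|^2+\frac{\tau\eta}{\alpha},\tag{11}$$

where $\eta=(\ell-\ell_k)(z_{k+1})-(\ell-\ell_k)(u_*)$. By (2), $\eta\le C\delta$. If $m=0$, then also $\eta\le2\delta\|z_{k+1}-u_*\|$. As $1/\alpha\le CN^2$, in both cases

$$\eta/\alpha\le\tfrac14\|z_{k+1}-u_*\|^2+C\Delta_N^2.$$

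Put $b_k=b(2\alpha_k)$ and

$$V_k=[\Gamma_{\alpha_k}(x_k)+b_k]+\tfrac12(1+\tfrac{\tau_k}2)\|z_k-u_*\|^2 .$$

The bracket is nonnegative. Let $\bar V_k$ be the same expression with $x_{k+1},z_{k+1}$ in place of $x_k,z_k$. Since $(1+\tau/2)^{-1}\le1-\tau/3$, inequality (11) gives

$$\bar V_k\le(1-9/t)V_k+\tau(b_k+C\Delta_N^2).$$

On $X$ we have $(F-J_*)/\alpha=2(\Gamma_\alpha-\Gamma_{2\alpha})\le2(\Gamma_\alpha+b_k)$. Moreover, $\alpha_k/\alpha_{k+1}-1\le3/t$, and $b_k,\tau_k$ are nonincreasing. Thus $V_{k+1}\le(1+6/t)\bar V_k$, and

$$V_{k+1}\le(1-3/t)V_k+C(b_k+\Delta_N^2)/t .$$

Multiply by $(t+1)^3$, use $(t+1)^3(1-3/t)\le t^3$, and sum over $k<N$. Since $V_0\le C$, we get (10) with

$$\omega_N^2=CN^{-3}\Big(1+\sum_{k<N}t_k^2b_k\Big).$$

This tends to zero because $b_k\to0$. Finally, let (5) hold and $N^2\varphi(\varepsilon^2)\ge1$. The product $t_k^2\alpha_k$ is constant, so (7) gives $t_k^2b_k\le C\varepsilon^2N^2$. Also $N^{-3}\le\varphi(\varepsilon^2)\le\varepsilon^2$. Hence $\omega_N\le C\varepsilon$. ∎

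## 3. THE STOPPING CRITERION

The parameters of (8) involve neither $\delta$ nor $\varphi$. These enter only through the choice of the output.

**Theorem 2.** Suppose that (2)-(4) hold.

1) If $N(\delta)\to\infty$ and $\delta N(\delta)^2\to0$ as $\delta\to0$, then $z_{N(\delta)}\to u_*$ uniformly over the approximations. Thus (8) defines a regularizing operator.

2) Let (5) also hold, let $0<\varepsilon\le1$, and let

$$\delta=\varepsilon\varphi(\varepsilon^2)\ \ \text{if } m=0,\qquad\delta=\varepsilon^2\varphi(\varepsilon^2)\ \ \text{if } m\ge1.\tag{12}$$

Then $\|z_N-u_*\|\le5C_1\varepsilon$ for $N=\lceil\varphi(\varepsilon^2)^{-1/2}\rceil$.

3) Under the assumptions of 2), $\|z_k-u_*\|\le24C_1\varepsilon$ for the least $k\ge1$ such that

$$\|z_k-z_l\|\le4C_1\Delta_l\qquad\text{for all }\ k\le l\le\lceil\delta^{-1/2}\rceil.\tag{13}$$

Rule (13) is Lepskii's principle [7] and requires no knowledge of $\varphi$. Part 1) allows any final $\alpha\to0$ with $\delta/\alpha\to0$, whereas the conditions of [13] imply $\delta/\alpha^4\to0$. On the other hand, (8) uses the bound $L$.

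**Proof.** Part 1) follows from (10). In part 2) we have $1\le N^2\varphi(\varepsilon^2)\le4$, so $\varepsilon\le\Delta_N\le4\varepsilon$, and (10) applies again. For $l\ge N$ it gives $\|z_l-u_*\|\le2C_1\Delta_l$. Hence $N$ passes the test (13), and $k\le N\le\lceil\delta^{-1/2}\rceil$. Therefore $\|z_k-u_*\|\le6C_1\Delta_N\le24C_1\varepsilon$. ∎

## 4. HIGHER ACCURACY ON AN EXACTLY KNOWN SET

Integration of $J'_\delta$ from $u$ to $u_*$ gives $J(u)-J_*$ with an error of order $\delta\|u-u_*\|$. Integration to the nearest solution gives the smaller error $\delta d(u)$. We show that such values can be computed, and then use them in a random search.

**Theorem 3.** Suppose that

1) $m=0$ and (2)-(5) hold;

2) $0<\varepsilon\le1$ and $0<\vartheta:=\delta/\varphi(\varepsilon^2)\le c$, where $c$ is sufficiently small.

Then some operator has error at most $8\varepsilon$. If $n<\infty$, some method with at most $C(n/\delta)^{11}e^{Cn\vartheta}$ evaluations has error at most $10\varepsilon$.

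Random walks for approximately convex functions were used in [3], and hitting times were estimated by means of vector fields in [14]. We use a discrete form of the latter idea. Our weights are powers of the objective, so they are stable under relative errors.

**Proof.** Put $\alpha=\varphi(\varepsilon^2)$, so that $\delta\le\alpha\le\varepsilon^2$. Let

$$f(u)=\frac{J(u)-J_*}{\alpha}+\frac12\|u\|^2,\qquad f_*=\min_Xf=f(v_\alpha)\in[0,\tfrac12].$$

By (7) and strong convexity, $\|v_\alpha-u_*\|^2\le2b(\alpha)\le2\varepsilon^2$. If $u\in X$ and $d(u)\ge2\varepsilon^2$, then $\varphi(d(u))\ge2\alpha$, and (7) gives $d(u)\le\Gamma_\alpha(u)\le f(u)-f_*$. Thus

$$d(u)\le f(u)-f_*+2\varepsilon^2,\qquad u\in X.\tag{14}$$

*Step 1: approximate values.* Fix $u\in X$ and $0<r\le2$. Let $J_r$ be the minimum of $J$ on $X_r=\{w\in U_0:\|w-u\|\le r\}$. On this set the gradient error is at most $4\delta$. Apply the conditional gradient method

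$$w_0=u,\qquad w_{j+1}=w_j+\gamma_j(\bar w_j-w_j),\qquad\gamma_j=2/(j+2),$$

where $\bar w_j$ is a minimizer of $\langle J'_\delta(w_j),\cdot\rangle$ on $X_r$, selected by a fixed rule. Then

$$J(w_{j+1})-J_r\le(1-\gamma_j)(J(w_j)-J_r)+8\gamma_j\delta r+2L\gamma_j^2r^2 .$$

By induction, $J(w_j)-J_r\le8\delta r+8Lr^2/(j+2)$ for $j\ge1$. Take $j=\lceil1/\delta\rceil$ and integrate $J'_\delta$ from $w_j$ to $u$ by a Riemann sum with $j$ equal steps. This produces a number $A_r$ with

$$|A_r-(J(u)-J_r)|\le C_2\delta r .$$

Let $A(u)$ be the maximum of $A_r-C_2\delta r$ over those $r\in\{2,1,\frac12,\dots\}$ with $r\ge\delta$. We have $J_r\ge J_*$, with equality if $r\ge d(u)$. One of the radii satisfies $d(u)\le r\le2\max\{d(u),\delta\}$. Therefore

$$0\le J(u)-J_*-A(u)\le4C_2\delta\,(d(u)+\delta).$$

By (14), the function $\hat f(u)=A(u)/\alpha+\frac12\|u\|^2$ satisfies $|\hat f-f|\le C\vartheta(f-f_*+\varepsilon^2)$ on $X$.

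For $u\in H$ let $\bar u$ be its projection onto $X$, and put

$$P(u)=\frac{3L}{\delta}\big(\|u-\bar u\|+\|u-\bar u\|^2\big),\qquad\Phi=f+P,\qquad\hat\Phi(u)=\hat f(\bar u)+P(u).$$

By (3), $|f(u)-f(\bar u)|\le\vartheta P(u)$, so $\Phi(u)\ge f(\bar u)+P(u)/2$. Hence $\Phi$ is $1$-strongly convex with minimum $f_*$ at $v_\alpha$, and

$$|\hat\Phi-\Phi|\le C_3\vartheta\,(\Phi-f_*+\varepsilon^2)\quad\text{on }H.\tag{15}$$

One value of $\hat\Phi$ costs at most $C\delta^{-1}\ln(1/\delta)$ evaluations. Choose $c$ so that $C_3\vartheta\le\frac12$. Then

$$\hat\Phi(u)\le f_*+8\varepsilon^2\ \Longrightarrow\ \Phi(u)\le f_*+17\varepsilon^2\ \Longrightarrow\ \|\bar u-u_*\|\le8\varepsilon.\tag{16}$$

By (15), $-\infty<\inf\hat\Phi\le f_*+\varepsilon^2/2$. The required operator chooses $u$ with $\hat\Phi(u)\le\inf\hat\Phi+\varepsilon^2$ and returns $\bar u$.

*Step 2: an inequality on a grid.* Let $H=\mathbb R^n$. Suppose for now that we know a number $l$ with $\varepsilon^2\le f_*-l\le2\varepsilon^2$. Put

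$$W=\Phi-l,\qquad\hat W=\max\{\hat\Phi-l,\varepsilon^2\},\qquad q=10n,\qquad\pi=W^{-q},\qquad\hat\pi=\hat W^{-q}.$$

By (15), $|\hat W-W|\le C_3\vartheta W$. Hence

$$R^{-1}\le\hat\pi/\pi\le R,\qquad R=e^{2qC_3\vartheta}.\tag{17}$$

On $[-1,1]^n$ the subgradients of $W$ are bounded by $G=C\sqrt n/\delta\ge1$. Let $Z=\sigma\mathbb Z^n\cap[-1,1]^n$, where $1/\sigma=\lceil2q^2G^2\varepsilon^{-4}\rceil$. A grid point $w$ nearest to $v_\alpha$ has $W(w)\le3\varepsilon^2$. Our target set is

$$T=\{u\in Z:\ W(u)\le6\varepsilon^2\}.$$

Orient each grid edge towards $w$. Along the edge leaving $u$ in the $i$-th coordinate send the flow $r_i\pi(u)$, where $r_i=|u_i-w_i|/\sigma\le2/\sigma$.

Fix $u\in Z$ and $\zeta\in\partial W(u)$. For a neighbour $u'$ set $\xi=q\langle\zeta,u'-u\rangle/W(u)$. Then $|\xi|\le q\sigma G/\varepsilon^2\le\frac14$ and $\xi^2\le\sigma/2$. Convexity and Taylor's formula give

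$$\pi(u')/\pi(u)\le(1+\xi/q)^{-q}\le1-\xi+\xi^2\le\tfrac32.\tag{18}$$

If $r_i>0$, let $\xi_i$ be the value of $\xi$ for the step away from $w$ in the $i$-th coordinate. If $r_i=0$, put $\xi_i=0$; in this case there are at most two incoming edges in that coordinate. In either case the inflow at $u$ in the $i$-th coordinate is at most $\pi(u)[r_i(1-\xi_i+\xi_i^2)+3]$. For $u\notin T$,

$$\sum_ir_i\xi_i=q\,\frac{\langle\zeta,u-w\rangle}{W(u)}\ge q\Big(1-\frac{W(w)}{W(u)}\Big)\ge5n,\qquad\sum_ir_i\xi_i^2\le n .$$

So at each $u\notin T$ the outflow exceeds the inflow by at least $\pi(u)$.

Let $\chi:Z\to\mathbb R$ vanish on $T$, and write $\pi_{uu'}=\min\{\pi(u),\pi(u')\}$. By (18), the flow on an edge is at most $3\pi_{uu'}/\sigma$. Multiplying the net outflow by $\chi^2$ and summing, we find

$$\sum_Z\pi\chi^2\le\frac3\sigma\sum_{\rm edges}\pi_{uu'}\,|\chi(u)^2-\chi(u')^2| .$$

Since $\sum_{\rm edges}\pi_{uu'}(\chi(u)+\chi(u'))^2\le4n\sum_Z\pi\chi^2$, the Cauchy-Schwarz inequality and (17) yield

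$$\sum_Z\hat\pi\chi^2\le\frac{36nR^2}{\sigma^2}\sum_{\rm edges}\hat\pi_{uu'}\,(\chi(u)-\chi(u'))^2.\tag{19}$$

*Step 3: the search.* Start at $0$. From $u$, move to each neighbour $u'\in Z$ with probability $\frac1{4n}\min\{1,\hat\pi(u')/\hat\pi(u)\}$, and otherwise stay. The transition operator $S$ is self-adjoint in $L^2(\hat\pi)$. It is positive semidefinite because the probability of staying is at least $\frac12$. Also

$$\langle\chi,(I-S)\chi\rangle_{\hat\pi}=\frac1{4n}\sum_{\rm edges}\hat\pi_{uu'}(\chi(u)-\chi(u'))^2 .$$

By (19), the submatrix of $S$ on $Z\setminus T$ has norm at most $1-\lambda$, where $\lambda=\sigma^2/(144n^2R^2)$. The probability of avoiding $T$ for $t$ steps is therefore at most

$$(1-\lambda)^t\Big(\sum_Z\hat\pi/\hat\pi(0)\Big)^{1/2}\le\exp\big(-\lambda t+Cn\ln(n/\delta)\big).$$

Here we used $|Z|\le(3/\sigma)^n$, $1/\sigma\le Cn^3\delta^{-4}$ and $\delta\le\hat W\le Cn/\delta$ on $Z$. The probability is at most $\delta$ for $t=\lceil Cn^9\delta^{-8}R^2\ln(n/\delta)\rceil$.

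Since $l$ is unknown, we run the walk for $t$ steps with each $l=j\varepsilon^2$, where $j$ is an integer in $[-2,\varepsilon^{-2}]$. There are at most $C/\delta$ runs, and one of them has a suitable $l$. Among all visited points take a point $u$ with the least $\hat\Phi$, and return $\bar u$.

On $T$, (15) gives $\hat\Phi\le f_*+8\varepsilon^2$. By (16), the expected error is at most $8\varepsilon+2\delta\le10\varepsilon$. The number of evaluations is at most

$$Cn^9\delta^{-10}R^2\ln^2(n/\delta)\le C(n/\delta)^{11}e^{Cn\vartheta}.\qquad∎$$

## 5. THE LOWER ESTIMATES

For $n=\infty$ we put $\ln N/n=0$.

**Theorem 4.** Suppose that $L\ge240$, $n\ge3$, $0<\varepsilon\le1$ and $\alpha=\varphi(\varepsilon^2)$.

1) Let $m=0$. The error is at least $\varepsilon/12$

- (a) for every operator, if $\delta\ge200\alpha$;
- (b) for every local operator, if $n=\infty$ and $\delta\ge200\alpha\varepsilon$;
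- (c) for every method with $N\ge2$ evaluations, if $\delta\ge200\alpha\max\{\varepsilon,\min\{1,12\ln N/n\}\}$.

2) Let $m\ge1$ and $\delta\ge\alpha\varepsilon^2$. Every operator and every method has error at least $\varepsilon/10$.

3) Let $1\le N\le\frac14\alpha^{-1/2}$ and $n\ge3N+2$. Every deterministic method with $N$ evaluations has error at least $\varepsilon/6$, even for exact data.

In part 1) a direction is hidden by concentration of measure, as in [9], [10]. Here it must be hidden from the gradient while (5) is preserved. Part 3) uses Nemirovski's resisting oracle with local smoothing, as in [6].

**Proof.** Write $u=(s,y)\in\mathbb R\times H'$, $r=\varepsilon/2$ and $d=d(u)$. By (6), to verify (5) it suffices to show that, on $U$,

$$J-J_*\ge\alpha d^2/\varepsilon^2\ \ \text{for } d\le\varepsilon^2,\qquad J-J_*\ge d^2\ \ \text{for }\varepsilon^2\le d\le2.\tag{20}$$

*Part 1): the functions.* Let $U_0=H$, $\varepsilon\le\kappa^2\le1$ with $\kappa>0$, and $\rho=\kappa r$. Define $h$ by $h(0)=0$ and $h'(t)=\min\{1,\max\{0,t\}\}$. Let $D_0\subset H'$ be the closed ball of radius $\rho$ about the origin. For $e\in H'$ with $\|e\|=1$ or $e=0$, put

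$$D_e=\operatorname{conv}(D_0\cup\{re\}),\qquad Y_e=[\tfrac12,\infty)\times D_e,$$

$$a(y)=\frac{\langle y,e\rangle}r,\qquad B(y)=h\Big(\frac{\operatorname{dist}(y,D_e)}\rho\Big),\qquad\psi_e=B+h(1-a-B),$$

$$J_e(u)=16\operatorname{dist}^2(u,Y_e)+16\,\alpha r^2\,h\Big(\frac{1/2-s}{r^2}+\psi_e(y)\Big).\tag{21}$$

The expression $B+h(1-a-B)$ is convex in $(a,B)$ and nondecreasing in $B$. Hence $\psi_e$ and $J_e$ are convex.

The function $\rho^2B$ is the Moreau envelope of $\rho\operatorname{dist}(\cdot,D_e)$. So $\|B'\|\le1/\rho$, and $B'$ is $\rho^{-2}$-Lipschitz. We have

$$\psi_e'=(1-\mu)B'-\mu e/r,\qquad\mu=h'(1-a-B)\in[0,1].\tag{22}$$

It follows that $\|r^2\psi_e'\|\le r/\kappa\le1$ and that $\psi_e'$ is $5\rho^{-2}$-Lipschitz. The gradient of the second term of (21) is

$$16\,\alpha\,h'\Big(\frac{1/2-s}{r^2}+\psi_e\Big)\,(-1,\ r^2\psi_e').\tag{23}$$

Therefore $J_e'$ is Lipschitz with constant $16(2+2\alpha/r^2+5\alpha/\kappa^2)\le240$.

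The minimum of $J_e$ is zero, and

$$U_*=\{(s,y):\ y\in D_e,\ \ s\ge\tfrac12+r^2h(1-a(y))\}.$$

This set meets the unit ball, so (3), (4) hold.

*The growth condition.* On $D_e$ we have $-\kappa\le a\le1$, and so $h(1-a)\le\frac32$. Every point of $Y_e$ is thus within $\varepsilon^2/2$ of $U_*$. For $d\ge\varepsilon^2$ this gives $\operatorname{dist}(u,Y_e)\ge d/2$, and $J_e\ge d^2$.

Now let $d\le\varepsilon^2$, and put $\beta=\operatorname{dist}(y,D_e)$ and $t=(\frac12-s+r^2\psi_e(y))_+$. Projecting $y$ onto $D_e$ and increasing $s$ by $t+\beta$ leads to a point of $U_*$. So $d\le t+2\beta$. If $\beta\ge d/4$, then $J_e\ge d^2\ge\alpha d^2/\varepsilon^2$. Otherwise $t\ge d/2$. Since $h(x)\ge x^2/4$ on $[0,2]$, we then get

$$J_e\ge16\alpha r^2h\big(d/(2r^2)\big)\ge\alpha d^2/\varepsilon^2 .$$

This proves (20).

*The normal solution.* Let $\|e\|=1$. By symmetry, the normal solution has $y=rae$, where $a\in[-\kappa,1]$ minimizes

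$$(\tfrac12+r^2h(1-a))^2+r^2a^2 .$$

The derivative of this expression is at most $r^2(2a-h'(1-a))$, which is negative for $a<\frac13$. Hence $a\ge\frac13$. The normal solutions for $J_e$ and $J_{-e}$ are therefore at least $\varepsilon/3$ apart.

*The data.* We claim that

$$\|J_e'-J_0'\|\le200\alpha\kappa^2\quad\text{on }\ \Omega_e=\{(s,y):\ |\langle y,e\rangle|\le\kappa\max\{\|y\|,\rho\}\}.\tag{24}$$

Let $(s,y)\in\Omega_e$. If $\|y\|>\rho$, then $\langle y/\|y\|,re\rangle\le\rho$, so $D_e$ lies in the half-space supporting $D_0$ at $\rho y/\|y\|$. Thus the projections of $y$ onto $D_e$ and $D_0$ coincide. They also coincide if $\|y\|\le\rho$. So $B$ and the first term of (21) have the same values and gradients for $e$ as for $0$.

It remains to compare the vectors (23). Their norms are at most $16\sqrt2\,\alpha$, which settles the case $\kappa^2>\frac12$. Let $\kappa^2\le\frac12$ and $\nu=\operatorname{dist}(y,D_0)/\rho$. Then $|a|\le\kappa^2(1+\nu)$.

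If $\nu\ge4$, then $1+|a|-B\le2-\nu/2\le0$, and the two vectors coincide. If $\nu<4$, then $|a|\le5\kappa^2$, and by (22)

$$|\psi_e-\psi_0|\le5\kappa^2,\qquad r^2\|\psi_e'-\psi_0'\|\le5\kappa r+r\le3\kappa^2 .$$

The two vectors then differ by at most $16(5\sqrt2+3)\alpha\kappa^2$. This proves (24).

Let $\delta\ge200\alpha\kappa^2$, and let $\Pi$ be the projection onto the ball of radius $\delta$ about the origin. The datum $J_e'+\Pi(J_0'-J_e')$ is Lipschitz and satisfies (2) for $J_e$. By (24) it equals $J_0'$ on $\Omega_e$. The same is true for $-e$, and $\Omega_{-e}=\Omega_e$.

*Case (a).* Take $\kappa=1$. Then $\Omega_e=H$, so $J_e$ and $J_{-e}$ have identical data. The error on one of them is at least $\varepsilon/6$.

*Case (b).* Take $\kappa^2=\varepsilon$, and let $K$ be the compact set associated with the datum $J_0'$. An orthonormal sequence in $H'$, viewed as linear functionals, tends to zero uniformly on $K$. So $K\subset\Omega_e$ for some unit vector $e$. The outputs for $J_e$ and $J_{-e}$ again coincide.

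*Case (c).* Take $\kappa^2=\max\{\varepsilon,\min\{1,12\ln N/n\}\}$ and run the method on $J_0'$. We show that, for some unit vector $e$, all queried points lie in $\Omega_e$ with probability at least $\frac12$. This is trivial if $\kappa=1$. If $n=\infty$, the probability tends to one along an orthonormal sequence, by dominated convergence.

Otherwise let $e$ be uniform on the unit sphere of $\mathbb R^{n-1}$. By the bound for spherical caps ([2], Lemma 2.2), for each fixed $y$,

$$\Pr\{|\langle y,e\rangle|>\kappa\|y\|\}\le2\exp(-(n-1)\kappa^2/2)\le2N^{-3}.$$

Since $2N^{-2}\le\frac12$, averaging gives the required $e$.

When all queries lie in $\Omega_e$, the runs for $J_e$ and $J_{-e}$ with the same random choices coincide. The two expected errors therefore sum to at least $\varepsilon/6$.

*Part 2).* We use three orthonormal coordinates $(s,y,z)\in\mathbb R^3$; the functions do not depend on the others. Put

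$$\xi_\pm=\tfrac12-s\pm ry,\qquad\chi(t)=\alpha\varepsilon^{-2}t_+^2+(t-r^2)_+^2 .$$

For $\theta\in\{0,r^2\}$ consider the problem with

$$J=16z,\qquad U_0=\{z\ge\chi(\xi_-)\},\qquad g_1=\dots=g_m=\chi(\xi_+)-z-\chi(\theta).$$

Condition (3) holds, and $(\frac12,0,\frac12)$ is a Slater point as required in (4). We have $J_*=0$ and $U_*=\{z=0,\ \xi_-\le0,\ \xi_+\le\theta\}$.

For a feasible point put $t=\max\{0,\xi_-,\xi_+-\theta\}$. Then $d\le z+t$. Also $z\ge\chi(t)$, because $\chi$ is superadditive on $[0,\infty)$. Hence $J\ge16\min\{d/2,\chi(d/2)\}$, which implies (20).

For $\theta=0$ the normal solution is $(\frac12,0,0)$. For $\theta=r^2$ it is $(1,r,0)/(2+2r^2)$. Indeed, this point has the least norm in $\{\xi_-\le0\}$, and at it $\xi_+=r^2/(1+r^2)\le\theta$. The two normal solutions are at least $\varepsilon/5$ apart.

The constraints of the two problems differ only by the constant $\chi(r^2)=\alpha\varepsilon^2/16\le\delta$. So the same data are admissible for both, and the error is at least $\varepsilon/10$.

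*Part 3).* Take $U_0=H$ and $g_i\equiv-1$. Put $q=2N$, $G=2r\sqrt q$ and $\beta_i=r^2(2-i/q)$. For orthonormal $e_1,\dots,e_q\in H'$ write $y_i=\langle y,e_i\rangle$, and define

$$Y=\{s\ge\tfrac12,\ \ s+Gy_i\ge\tfrac12\ \text{ for } i\le q\},$$

$$f(u)=\max\Big\{0,\ \tfrac12-s,\ \max_{i\le q}\,(\tfrac12-s+\beta_i-Gy_i)\Big\},$$

$$J(u)=16\operatorname{dist}^2(u,Y)+16\min_w\{\alpha f(w)+\tfrac12\|w-u\|^2\}.$$

This function is convex with a $48$-Lipschitz gradient, and $U_*=\{f=0\}\subset Y$. Every point of $Y$ is within $2r^2=\varepsilon^2/2$ of $U_*$. Since $f\ge d$, the minimum in the formula for $J$ is at least $\frac12\min\{d^2,\alpha d\}$. These two facts give (20).

The normal solution is $(\frac12,\sum_i\beta_ie_i/G)$. Indeed, at this point the constraints $s\ge\frac12$ and $s+Gy_i\ge\frac12+\beta_i$ are all active. The point is a combination of their normals with the nonnegative coefficients $\frac12-\sum_i\beta_i/G^2$ and $\beta_i/G^2$. Its norm is less than one.

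Suppose that $y_i=0$ for all $i\ge j$ at a point $u$. We show that $J'(u)$ depends only on $u,e_1,\dots,e_j$. Let $Y^j$ and $f^j$ be obtained by deleting the indices $i>j$. The projection of $u$ onto $Y^j$ has $y_i=0$ for $i>j$, so it belongs to $Y$.

Let $w$ minimize $\alpha f^j(w)+\frac12\|w-u\|^2$. At $w$ we have $y_j\le\alpha G$ and $y_i=0$ for $i>j$. Since $4\alpha q^2\le1$, we have $\alpha G^2\le r^2/q\le\beta_j-\beta_i$ for $i>j$. Thus $f(w)=f^j(w)$. As $f\ge f^j$, the point $w$ is the minimizer for $f$ as well. This proves the assertion about $J'(u)$.

Now, when the $j$-th query arrives, choose $e_j$ orthogonal to the first $j$ queries and to the earlier $e_i$. At the end, choose $e_{N+1},\dots,e_{2N}$ orthogonal to all queries, to the output and to the earlier $e_i$. The dimension permits this, and all answers are exact for the resulting function. The error is at least $\sqrt N\,r^2/G\ge\varepsilon/6$. ∎

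## 6. THE OPTIMAL ACCURACY

**Theorem 5.** Suppose that

1) $L\ge240$, $3\le n\le\infty$, $\varphi$ satisfies (6), and $0<\varepsilon\le1$;

2) the error level and the procedures are given by one of the following cases:

- (A) $m\ge1$, $\delta=\varepsilon^2\varphi(\varepsilon^2)$; either all operators, or all methods with $N\ge\varphi(\varepsilon^2)^{-1/2}$ evaluations;
- (B) $m=0$, $\delta=\varphi(\varepsilon^2)$; all operators;
- (C) $m=0$, $n=\infty$, $\delta=\varepsilon\varphi(\varepsilon^2)$; either all local operators, or all methods with $N\ge\varphi(\varepsilon^2)^{-1/2}$ evaluations;
- (D) $m=0$, $n<\infty$; all methods with $N\ge(n/\delta)^{12}$ evaluations, where

$$\delta=\varphi(\varepsilon^2)\,\max\Big\{\varepsilon,\ \min\Big\{1,\frac{\ln N}{n}\Big\}\Big\}.$$

Then the infimum $E$ of the errors of these procedures on the class (3)-(5) satisfies

$$\varepsilon/600\le E\le C\varepsilon .$$

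The constant $C$ does not depend on $n,m,N$ or $\varphi$. Solving for $\varepsilon$ with $\varphi(\varepsilon^2)=\varepsilon^{2p-2}$ gives the table of Section 1.

**Proof.** In case (A) the lower estimate is part 2) of Theorem 4. In the other cases we apply part 1) with $\varepsilon/50$ in place of $\varepsilon$. This is possible because $\varphi(\varepsilon^2/2500)\le\varphi(\varepsilon^2)/2500$ and $200\cdot12<2500$.

For the upper estimates we may assume that $\varepsilon$, and hence $\delta\le\varepsilon^2$, is smaller than a constant depending on $L$. Otherwise the output $0$ suffices. Theorem 2 covers (A) and (C). It also covers (D) when the maximum there equals $\varepsilon$, since then $\lceil\varphi(\varepsilon^2)^{-1/2}\rceil\le\lceil\delta^{-1/2}\rceil\le N$.

In the remaining cases we apply Theorem 3 with $C_4\varepsilon$ in place of $\varepsilon$, where $C_4$ is large. By (6), $\vartheta\le C_4^{-2}$ in case (B), and $\vartheta\le C_4^{-2}\min\{1,\ln N/n\}$ in case (D). In the latter case $e^{Cn\vartheta}\le N^{1/24}$ for large $C_4$, and $C(n/\delta)^{11}\le N^{23/24}$ for small $\delta$. So at most $N$ evaluations are used. ∎

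## 7. CONCLUSION

On the class (3)-(5), with $L\ge240$ and $n\ge3$, accuracy of order $\varepsilon$ tolerates a data error of order $\varepsilon^2\varphi(\varepsilon^2)$ when the constraints are inexact, and of order $\varphi(\varepsilon^2)$ when the feasible set is exact. In infinite dimension, local operators lose a factor $\varepsilon$ of the latter tolerance. Raising the order of a continuous projection-gradient method cannot recover this factor.

The linearization method (8) has the optimal order of accuracy among all operators when $m\ge1$, and among local operators when $m=0$, $n=\infty$. By part 3) of Theorem 4, its number of steps is also optimal for deterministic methods in high dimension, up to constant factors in the accuracy and in the count.

The random search of Section 4 serves to establish the dependence on $n/\ln N$, and its polynomial cost has not been optimized. For $N<(n/\delta)^{12}$ the lower estimate of case (D) remains valid, but we have not shown that it is always attained.
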